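# Bayes-optimal Kullback–Leibler exploration with an inverse-square radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimistic model-based reinforcement learning, in which each estimated transition distribution is moved within a Kullback–Leibler ball before planning. Radii of order $1/n^2$ in the visit count have been proposed for near Bayes-optimal exploration, while radii of order $1/n$ have been believed necessary for low Bayesian regret. We show that this reverses once the radius may depend on the estimated model. We present POKLE, a deterministic polynomial-time algorithm whose radius decays as $1/n^2$ at state-action pairs that appear suboptimal. In every layered episodic Markov decision process with independent Dirichlet priors, its Bayesian regret matches that of the Bayes-optimal policy to leading order, including the constant. We also prove a converse: within a broad family of radius rules, only the inverse-square law has this property. Every rule in the family that uses only counts and time loses at least a factor proportional to the episode length.

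**Keywords** Model-based Bayesian reinforcement learning · Bayesian regret · Optimism · Kullback–Leibler divergence

## 1 Introduction

Model-based Bayesian reinforcement learning gives an exact answer to the question of how much an agent should explore: it should follow the policy with the largest expected return under its prior (Duff 2002). No efficient way of computing this policy is known in general. A common substitute is to plan in an optimistic model, and the question then becomes how optimistic that model should be.

Lee et al. (2019) posed this question in terms of a Kullback–Leibler (KL) radius. Their algorithm BOKLE uses a radius of order $1/n^2$ at a state-action pair visited $n$ times, and they relate it to the $1/n$ reward bonus of BEB (Kolter and Ng 2009). Both algorithms target the PAC-BAMDP criterion, which excuses a polynomial number of time steps. Lee et al. asked whether the radius $1/n$ of KL-UCRL (Filippi et al. 2010) can also be reduced under Bayesian regret, where every step counts. They conjectured that it cannot.

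In this paper we answer the question for layered episodic problems. The conjecture is correct for radii that depend only on counts and time. In general, however, the radius can be reduced, and the reduction is what makes optimism Bayes-optimal. We introduce priced optimistic KL exploration (POKLE), which uses the radius

$$\min\left\{\frac{L}{n},\ \frac{2L^2\sigma^2}{g^2n^2}\right\}.$$

Here $L$ is logarithmic, $\sigma^2$ is the estimated variance of the next value, and $g$ is the least estimated regret per visit at which the pair can be reached. We prove two theorems.

- Over $T$ episodes, POKLE and the Bayes-optimal policy both have Bayesian regret $(\kappa+o(1))\log^2T$, with the same explicit $\kappa$. This holds for all Dirichlet parameters and all patterns of allowed transitions, although POKLE does not know the parameters.
- Among rules that multiply an arbitrary count-based radius by a continuous, nondecreasing function of the ratio of confidence width to $g$, only the inverse-square law attains $\kappa$ in every problem. Without this multiplier, a rule either has polynomial Bayesian regret somewhere or loses a factor $(H-1)/3$ on problems with episodes of length $H$.

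The closest precedent is Lai (1987), who proved that KL upper confidence bounds attain the optimal $\log^2T$ constant in bandits. There the shape of the rule is immaterial, because each arm carries a single bonus. In a Markov decision process (MDP), bonuses accumulate along a trajectory. Osband and Van Roy (2017) identified this as a weakness of optimism and suggested that repairing it would be computationally intractable. We show that, to leading order, it can be repaired completely while keeping one KL ball per pair and ordinary dynamic programming.

## 2 Background

The states are arranged in layers $S_1=\{s_1\},S_2,\dots,S_{H+1}$. Let $X$ be the finite set of state-action pairs in the first $H$ layers. A pair $x$ in layer $h$ has a known reward $R(x)\in[0,1]$, a known nonempty successor set $S_x\subseteq S_{h+1}$, and an unknown distribution $p_x$ on $S_x$. Every state other than $s_1$ lies in some $S_x$. This covers finite-horizon MDPs with stage-dependent transitions, including sparse ones. A model $P=(p_x)$ is *interior* if all its entries are positive.

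For a deterministic policy $\pi$, let $\mu^\pi_x$ and $\mu^\pi_s$ be the probabilities of visiting the pair $x$ and the state $s$ in an episode. Let $V^\pi$ be its value function and $V^*$ the optimal one. We write

$$J^\pi=V^\pi(s_1),\qquad J^*=V^*(s_1),\qquad \Delta^\pi=J^*-J^\pi .$$

The standard deviation of a function $V$ under a distribution $p$ is $\sigma_p(V)$, and $\sigma_x=\sigma_{p_x}(V^*)$.

The prior makes the $p_x$ independent, with $p_x\sim\mathrm{Dir}(\alpha_x)$ for arbitrary positive parameters. Let $\bar\alpha_x$ be the sum of these parameters and $\bar p_x$ the prior mean. The regret $\mathcal R_T(P)$ of an algorithm is $TJ^*$ minus its expected reward over $T$ episodes in $P$. Its Bayesian regret is $\mathcal B_T=\mathbb E\,\mathcal R_T(P)$. The Bayes-optimal policy minimizes $\mathcal B_T$ over all history-dependent algorithms.

Throughout, $T$ is large and $\ell=\log T$. The positive constants $K$ and $c$ may change from line to line. They may depend on the known structure and the prior, but not on $T$ or $P$. In arguments local to a model $P_0$, they may also depend on $P_0$.

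We briefly review the other relevant work. BEB, BOLT (Araya-López et al. 2012) and BOKLE perturb values by $O(1/n)$ under the PAC-BAMDP criterion. Lee and Oh (2025) obtain minimax regret from a $1/n$ bonus whose coefficient grows polynomially with the number of episodes. Talebi and Maillard (2018) and Neu and Pike-Burke (2020) connect KL balls with variance bonuses. Goo and Hong (2026) show that posterior sampling has the optimal worst-prior rate up to logarithms. None of these results identifies the leading constant under a given prior.

Exact constants are known for a fixed model (Graves and Lai 1997; Boone 2025), and Dann et al. (2021) show that standard optimistic algorithms can miss them by a large factor. Fixed-model limits do not determine Bayesian regret, which is dominated by gaps that shrink with $T$.

We borrow several ideas. The level $\log(t/n)$ comes from Lai (1987) and Garivier and Cappé (2011). Adding variances in place of standard deviations is the principle of ESCB (Combes et al. 2015), whose index is nonlinear. Our use of prices to keep the objective linear is related to the 100% rule of linear programming sensitivity analysis (Bradley et al. 1977).

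## 3 Priced optimistic KL exploration

**Definition 1** The *price* of a pair $x$ in a model is

$$g_x=\min\{\Delta^\pi/\mu^\pi_x:\ \mu^\pi_x>0\},\qquad \min\emptyset=\infty .$$

The price is zero exactly when some optimal policy visits $x$. It is also the largest $z$ that can be added to $R(x)$ without changing $J^*$. It is therefore the value of a linear program: maximize $z$ over functions $W$ that vanish on $S_{H+1}$ and satisfy

$$W(s_1)\le J^*,\qquad W(s)\ge R(y)+z\mathbf 1\{y=x\}+p_y\cdot W\quad\text{for all }y=(s,a).$$

Hats denote quantities computed in the empirical model. We use the convention $w/0=\infty$ for $w\ge0$ in the radius.

**Algorithm 1** POKLE

**Input:** $T$. Set $\eta=\ell^{-1/8}$ and $\lambda=\ell^{3/2}$. In each episode $t=1,\dots,T$:

1. Let $k_x$ be the number of earlier visits to $x$, and $q_x$ the empirical successor distribution (uniform if $k_x=0$). Set $n_x=k_x+\ell$ and $L_x=\max\{0,\log(t/n_x)\}+\eta\ell$.
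2. Compute $\hat V^*$, $\hat\sigma_x$ and $\hat g_x$ in the model $\hat P=(q_x)$.
3. Set $w_x=\hat\sigma_x\sqrt{2L_x/n_x}$ and $C_x=(L_x/n_x)\min\{1,w_x/\hat g_x\}^2$.
4. Choose $\tilde p_x$ to maximize $p\cdot\hat V^*$ subject to $D_{KL}(q_x\|p)\le C_x$.
5. Follow a policy $\pi_t$ that is optimal for the transitions $\tilde p_x$ and the rewards $R(x)+\lambda/n_x$.

Step 4 is the convex program used in KL-UCRL and BOKLE, and accuracy $1/T$ in its objective is enough for our analysis. Each episode therefore takes polynomial time. The extra reward in step 5 absorbs second-order errors.

To first order, step 4 adds the bonus

$$b_x=\hat\sigma_x\sqrt{2C_x}=w_x\min\{1,w_x/\hat g_x\}.$$

When $w_x<\hat g_x$, this is the BEB-type bonus $2L_x\hat\sigma_x^2/(\hat g_xn_x)$. It can be much smaller than the estimation error at $x$. Nevertheless, the bonuses along a policy cover its combined error whenever that error could make the policy optimal.

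**Proposition 1** *Let $0\le y_x\le\hat\mu^\pi_x$ and $B=(\sum_xy_x^2w_x^2)^{1/2}$. If $B>\hat\Delta^\pi$, then $\sum_xy_xb_x\ge B$.*

**Proof** If $y_x>0$, then $y_x\hat g_x\le\hat\Delta^\pi<B$ and $y_xw_x\le B$. Hence $\min\{1,w_x/\hat g_x\}\ge y_xw_x/B$. Multiply by $y_xw_x$ and sum. $\square$

## 4 Bayesian regret analysis

We first define the benchmark against which all algorithms will be compared.

**Definition 2** Let

$$\mathcal L_T(P)=\sum_{x:\ T^{-1/2}\le g_x\le1}\frac{2\sigma_x^2}{g_x}\log(Tg_x^2),\qquad
\kappa=\frac12\sum_x\bar\alpha_x\,\mathbb E\big[(p_x-\bar p_x)\cdot V^*\ \mathbf 1\{g_x=0\}\big].$$

**Proposition 2** $\mathbb E\,\mathcal L_T=(\kappa+o(1))\ell^2$.

For a Bernoulli bandit with $A$ arms and uniform priors, the formula gives $\kappa=(A-1)/(2(A+1))$, which is Lai's constant. We can now state the first main theorem.

**Theorem 1** *For every layered MDP with independent Dirichlet priors, both POKLE and the Bayes-optimal policy satisfy*

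$$\mathcal B_T=(\kappa+o(1))\log^2T .$$

The proof rests on four lemmas, proved with Proposition 2 in Appendix B. The first uses the quantity

$$\Gamma(P)=\max_{\pi,\pi'}\frac{\sum_x|\mu^\pi_x-\mu^{\pi'}_x|\,\sigma_x^2}{\Delta^\pi+\Delta^{\pi'}},$$

where $0/0$ is read as $0$. It plays the role of the Bernstein constant in statistical learning.

**Lemma 1** (Uniform Bound) *For every $P$, POKLE satisfies $\mathcal R_T(P)\le K\min\{\Gamma(P)\ell+\lambda,\ \sqrt{T\ell}\}$.*

The values $J^\pi$ are polynomials in the $d$ free coordinates of $P$, of degree at most one in each coordinate. Let $f_1,f_2,\dots$ be the distinct irreducible factors of the nonzero differences $J^\pi-J^{\pi'}$. Let $\mathcal S$ be the set where two of them vanish, or where one vanishes together with its gradient. This set is covered by common zero sets of pairs of coprime polynomials, so its dimension is at most $d-2$. Call a model *regular* if it is interior and lies outside $\mathcal S$.

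**Lemma 2** (Localization) *For every $\zeta>0$ there is a compact set $\mathcal K$ of regular models such that $\mathbb E[\min\{T,\Gamma\};P\notin\mathcal K]\le\zeta\ell$ for large $T$.*

We next describe the neighborhood of a regular model $P_0$. If $\pi$ is optimal at an interior model, then $V^\pi=V^*$ on every state that $\pi$ can reach. At that model,

$$dJ^\pi=\sum_x\mu_x^\pi\,V^*\cdot dp_x. \tag{1}$$

The form $V^*\cdot dp_x$ vanishes exactly when $\sigma_x=0$. Thus two optimal policies with the same polynomial contribute $0/0$ to $\Gamma$.

Let $\Pi_0$ be the set of policies optimal at $P_0$. If they all have the same polynomial, $\Gamma$ is bounded near $P_0$. Otherwise we call $P_0$ a *switching point*. Exactly one factor $f$ vanishes there, and the degree bound prevents any difference from containing it twice. Hence $\Gamma\le K/|f|$ nearby.

Consider the side $f>0$; the other side is treated by replacing $f$ with $-f$. A single policy $\pi^*$ is optimal on this side near $P_0$. For each $\pi\in\Pi_0$ there is $c_\pi\ge0$ such that

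$$J^{\pi^*}-J^\pi=(1+o(1))\,c_\pi f\qquad\text{as }P\to P_0. \tag{2}$$

Some $c_\pi$ is positive. By (1), there are numbers $m_x$, taken to be zero when $\sigma_x(P_0)=0$, such that at $P_0$

$$df=-\sum_xm_xV^*\cdot dp_x,\qquad \mu_x^\pi-\mu_x^{\pi^*}=c_\pi m_x\quad(\pi\in\Pi_0,\ \sigma_x>0). \tag{3}$$

Put $X_0=\{x:\mu_x^{\pi^*}=0,\ m_x>0\}$ and $v=\sum_{x\in X_0}m_x\sigma_x(P_0)^2$. A visit probability that vanishes at an interior model vanishes identically. So, as $P\to P_0$ with $f>0$,

$$g_x=(1+o(1))\frac f{m_x},\qquad \mu_x^\pi=(1+o(1))\frac{m_x\Delta^\pi}f\qquad(x\in X_0,\ \pi\in\Pi_0). \tag{4}$$

Every other pair has $g_x=0$, or $g_x\ge c$, or both $g_x\ge cf$ and $\sigma_x\to0$. Therefore, as $T\to\infty$ and $P\to P_0$ with $f\ge T^{-1/2}$,

$$\mathcal L_T=\frac{2v\log(Tf^2)+o(\ell)}f. \tag{5}$$

Call $P$ *critical* if $T^{-1/2}\le|f(P)|\le\ell^{-2}$.

**Lemma 3** (Local Upper Bound) *For every $\zeta>0$, each switching point has a neighborhood in which POKLE satisfies $\mathcal R_T\le\mathcal L_T+\zeta\ell/|f|$ at all critical models, for large $T$.*

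The last lemma adapts Lai's change of measure. It perturbs all the pairs in $X_0$ at once.

**Lemma 4** (Local Lower Bound) *Consider any algorithm with $\mathcal B_T\le\ell^3$. For every $\zeta>0$, each switching point has a neighborhood in which, for large $T$, $\mathcal R_T\ge\mathcal L_T-\zeta\ell/|f|$ at all critical models outside a set $\mathcal X_T$ with $\mathbb E[\ell/|f|;\mathcal X_T]=O(1)$.*

We now prove Theorem 1 from the four lemmas.

**Proof** Fix $\zeta>0$ and take $\mathcal K$ from Lemma 2. We have $\sigma_x^2/g_x\le\Gamma$ whenever $g_x>0$. Together with Lemma 1, this bounds both $\mathcal L_T$ and the regret of POKLE by $K\ell\min\{T,\Gamma\}+K\lambda$. Their integrals outside $\mathcal K$ are thus at most $K\zeta\ell^2+K\lambda$.

On $\mathcal K$ the prior density is bounded, and no $f_i$ vanishes with its gradient. Hence there is $K'$, depending on $\mathcal K$, such that for $0<z<1/2$

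$$\Pr(P\in\mathcal K,|f_i|<z)\le K'z,\qquad \sum_i\mathbb E\big[1/|f_i|;\,P\in\mathcal K,|f_i|\ge z\big]\le K'\log(1/z).$$

Cover $\mathcal K$ by finitely many neighborhoods, each of which either has bounded $\Gamma$ or is given by Lemmas 3 and 4 with tolerance $\zeta/K'$. Those of the first kind contribute $O(\lambda)$ to either integral. In those of the second kind, the region $|f|>\ell^{-2}$ contributes $O(\ell\log\ell+\lambda)$. The region $|f|<T^{-1/2}$ contributes $O(\ell)$, since both integrands are at most $K\ell\sqrt T$. On the critical models, the error term of Lemma 3 integrates to at most $\zeta\ell^2$.

Since $\zeta$ is arbitrary, POKLE satisfies

$$\mathbb E(\mathcal R_T-\mathcal L_T)^+=o(\ell^2). \tag{6}$$

In particular, the Bayes-optimal policy has $\mathcal B_T\le\ell^3$. For any algorithm with this property, the same decomposition with Lemma 4 gives

$$\mathbb E(\mathcal L_T-\mathcal R_T)^+=o(\ell^2). \tag{7}$$

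Here the exceptional sets contribute $O(1)$, because $\mathcal L_T\le K\ell/|f|$ on them. Proposition 2 completes the proof. $\square$

Equations (6) and (7) survive a bounded change of density. POKLE is therefore also within $o(\log^2T)$ of Bayes-optimal for every correlated prior whose density relative to a Dirichlet product is bounded above and away from zero.

## 5 Relating to BOKLE and KL-UCRL

In this section we show that the inverse-square law is forced. A *radius rule* has two parts:

- a level $L_T(k,t)\ge0$, which may be any function that is nondecreasing in $t$;
- a shape $\phi:[0,\infty]\to[0,1]$, which is continuous, nondecreasing, and positive on $(0,\infty]$.

The rule runs Algorithm 1 with any $0\le\lambda\le\ell^2$, with $L_x=L_T(k_x,t)$, and with

$$C_x=\frac{L_x}{n_x}\,\phi(w_x/\hat g_x)^2 .$$

The shape $\phi\equiv1$ gives all radii that depend only on counts and time and are nondecreasing in time. These include the schedules $\log t/n$ and $1/n^2$. The shape $\min\{1,r^{\beta-1}\}$ gives a radius that decays as $n^{-\beta}$ at a fixed level and positive price. POKLE has $\beta=2$.

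We test these rules on *corridors*. The initial state has two actions. One follows a deterministic path with total reward $u\in(0,d)$. The other passes through $d$ coins in succession. Coin $i$ leads to a state paying 1 with probability $p_i$ and otherwise to a state paying 0, and both states lead on to the next coin. The $p_i$ have independent uniform priors, and $H=2d+1$.

**Theorem 2**

*(a) If a radius rule has $\mathcal B_T=(\kappa+o(1))\ell^2$ on every corridor, then there is $a>0$ with $\phi(r)=ar$ for $0\le r\le a^{-1/2}$. That is, whenever the bonus $\hat\sigma_x\sqrt{2C_x}$ is below the price,*

$$C_x=\frac{2(aL_x)^2\hat\sigma_x^2}{\hat g_x^2\,n_x^2}.$$

*(b) Suppose $\phi\equiv1$. Either $\mathcal B_T\ge T^c$ for infinitely many $T$ on some corridor, or for every $d$ the corridor with $u=d/2$ has $\liminf\mathcal B_T/(\kappa\ell^2)\ge(H-1)/3$.*

Let $\sigma=(\sqrt{p_i(1-p_i)})_i$. Let $\nu$ be the measure $dp_2\cdots dp_d$ on the slice $\sum_ip_i=u$ of the cube, which is a unit mass if $d=1$. Every coin has price $(u-\sum_ip_i)^+$, so Proposition 2 gives

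$$\kappa=\frac12\int\|\sigma\|_2^2\,d\nu. \tag{8}$$

For a positive vector $w$, let $\|w\|_\phi$ be the unique $z>0$ with $\sum_iw_i\phi(w_i/z)=z$. This function is continuous and homogeneous of degree one. It measures the estimated gap at which the rule stops entering the corridor. Put

$$a=\inf\ \|w\|_\phi^2/\|w\|_2^2,$$

with the infimum over positive vectors of all lengths. The following lemma is proved in Appendix C.

**Lemma 5** (Corridor Bound) *If a rule has $\mathcal B_T\le T^{o(1)}$ on every corridor, then on every corridor and for every $a'>a$,*

$$\liminf\frac{\mathcal B_T}{\ell^2}\ge\frac1{2a'}\int\|\sigma\|_\phi^2\,d\nu .$$

**Proof of Theorem 2** (a) By (8) and Lemma 5, we have $a>0$ and $\int\|\sigma\|_\phi^2\,d\nu\le a\int\|\sigma\|_2^2\,d\nu$. The reverse inequality holds pointwise. Every interior point lies on some slice, so continuity and homogeneity give $\|w\|_\phi^2=a\|w\|_2^2$ for all positive $w$.

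Define $\Psi(y)=\sqrt{y/a}\,\phi(\sqrt{y/a})$. Then $\sum_i\Psi(y_i)=1$ whenever the $y_i$ are positive and sum to one. The vector $(1/d,\dots,1/d)$ gives $\Psi(1/d)=1/d$. The vector $(j/d,1/d,\dots,1/d)$ then gives $\Psi(j/d)=j/d$. By continuity $\Psi(y)=y$ on $[0,1]$, which is the claim.

(b) Here $\|w\|_\phi=\|w\|_1$ and $a=1$. If the first alternative fails, Lemma 5 applies. Normalize $\nu$ to a probability measure. For $u=d/2$, each marginal is symmetric and unimodal about $1/2$, so $\mathbb E_\nu\sigma_i^2\ge1/6$. Since $\sigma_i\le1/2$, we also have $\|\sigma\|_1\ge2\|\sigma\|_2^2$. Jensen's inequality gives

$$\frac{\mathbb E_\nu\|\sigma\|_1^2}{\mathbb E_\nu\|\sigma\|_2^2}\ge4\,\mathbb E_\nu\|\sigma\|_2^2\ge\frac{2d}3=\frac{H-1}3.\qquad\square$$

The proof of Lemma 5 also confirms the conjecture of Lee et al. for count-based radii. By (17) below, such a radius must reach $(1-o(1))\log(T/n)/n$ for all $n\in[T^\gamma,T^{1-\gamma}]$ to avoid polynomial Bayesian regret. In particular, a constant multiple of $1/n^2$ fails. The price in the coefficient is essential.

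## 6 Conclusion

We have shown that KL optimism can attain the Bayes-optimal regret constant in layered episodic MDPs, using a deterministic polynomial-time algorithm. Within the family of radius rules above, doing so requires the inverse-square decay proposed for BOKLE. The reason is that bonuses of order $1/\sqrt n$ add like standard deviations, while bonuses of order $1/n$ add like variances. The price converts the resulting sum back into units of reward.

The guarantee is asymptotic in $T$ for a fixed structure and prior. We have not optimized $\eta$ or $\lambda$, and our lower-order constants may be exponential in the size of the MDP. Polynomial lower-order terms, and transition distributions shared across stages, are not treated here.

## Appendix A: Perturbation and concentration bounds

Write $h(p,q)^2=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, and recall that $h^2\le\min\{2,D_{KL}(q\|p)\}$. Bounds similar to the next lemma appear in Talebi and Maillard (2018).

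**Lemma 6** *If $\|V\|_\infty\le H$, then*

*(a) $|\sigma_p(V)-\sigma_q(V)|\le Kh$;*

*(b) $|(p-q)\cdot V|\le2h\,\sigma_q(V)+Kh^2$;*

*(c) $\big|\max_{D_{KL}(q\|p)\le C}(p-q)\cdot V-\sigma_q(V)\sqrt{2C}\big|\le KC$.*

**Proof** Part (a) follows from $\sigma_p(V)=\min_z\|\sqrt p\,(V-z)\|_2$. For (b), center $V$ under $q$ and write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$.

For (c), the variational formula for $D_{KL}$ and Bernstein's moment bound give $|(p-q)\cdot V|\le\sigma_p(V)\sqrt{2C}+KC$. With (a), this is the upper bound. For the lower bound, assume $\sigma_q(V)>0$. Put $z_0=\sqrt{2C}/\sigma_q(V)$, $z=z_0/(1+2Hz_0)$, and $p_j=q_j(1+z(V_j-q\cdot V))$. Then

$$D_{KL}(q\|p)\le\frac{z^2\sigma_q(V)^2}{2(1-2Hz)}\le C,$$

and the gain is $z\sigma_q(V)^2\ge\sigma_q(V)\sqrt{2C}-4HC$. $\square$

**Lemma 7** *Fix a policy $\pi$ and two models $P,P'$. Omit $\pi$ from the notation, let primes refer to $P'$, and put $D=\sum_x\mu_xh(p_x,p_x')^2$. Then*

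*(a) $\sum_x(\sqrt{\mu_x'}-\sqrt{\mu_x})^2\le KD$;*

*(b) $|J'-J-\sum_x\mu_x(p_x'-p_x)\cdot V^*|\le K(\sqrt{D\Delta}+D)$;*

*(c) $\sum_x(\sqrt{\mu_x'}\sigma_x'-\sqrt{\mu_x}\sigma_x)^2\le K(D+\Delta+\Delta')$.*

**Proof** Write $h_x=h(p_x,p_x')$. The number $\sqrt{\mu_s}$ is the Euclidean norm of $(\sqrt{\mu_xp_{xs}})_x$, where $x$ ranges over the previous layer. Its change is therefore at most $\sum_x(|\sqrt{\mu_x'}-\sqrt{\mu_x}|+\sqrt{\mu_x}h_x)$. Induction over layers proves (a).

Let $V,V'$ be the value functions of $\pi$. The difference $V'(s)-V(s)$ is the expected sum of $(p_x'-p_x)\cdot V'$ along a trajectory of $P$ from $s$. Each term is at most $Kh_x$ in absolute value. Also $\mu_s(V^*(s)-V(s))\le\Delta$. Hence, by Jensen's inequality,

$$\sum_s\mu_s(V'(s)-V(s))^2\le KD,\qquad\sum_s\mu_s(V^*(s)-V(s))^2\le K\Delta. \tag{9}$$

For any function $W$ we have $\sum_x\mu_x\sigma_{p_x}(W)^2\le\sum_s\mu_sW(s)^2$. The remainder in (b) equals $\sum_x\mu_x(p_x'-p_x)\cdot(V'-V^*)$. It is bounded by Lemma 6(b), the Cauchy–Schwarz inequality and (9).

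For (c), start from $\sqrt{\mu_x}\sigma_{p_x}(V^*)$. Replace in turn $V^*$ by $V'$, $p_x$ by $p_x'$, $\mu_x$ by $\mu_x'$, and $V'$ by the optimal value function of $P'$. The four changes are bounded by (9), Lemma 6(a), part (a), and (9) in $P'$. $\square$

We realize the observations at each pair as an independent i.i.d. sequence. Let $q_{x,k}$ be the empirical distribution of its first $k$ entries, and put

$$Z_x=\max_{1\le k\le T}kD_{KL}(q_{x,k}\|p_x),\qquad Z=\sum_xZ_x,\qquad\tau_t=t\,e^{\eta\ell/2-Z}.$$

Let $\mathcal E$ be the event that $Z\le2\ell$ and that, at every episode $t$ and pair $x$,

$$n_x\ge\frac14\sum_{i<t}\mu_x^{\pi_i},\qquad n_x\ge(1-\eta)\sum_{i<t}\mu_x^{\pi_i}-\frac{2\ell}\eta. \tag{10}$$

**Lemma 8** *Uniformly in $P$, we have $\Pr(\mathcal E^c)=o(1/T)$, $\Pr(Z>\eta^2\ell)=o(1)$ and $\mathbb E[\sum_t1/\tau_t;\mathcal E]=o(1)$.*

**Proof** Agrawal (2020) proves that for $0\le z<1$,

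$$\mathbb E\exp\big(zkD_{KL}(q_{x,k}\|p_x)\big)\le(1-z)^{-(|S_x|-1)}.$$

Empirical distributions form a reverse martingale, and $D_{KL}$ is convex. Apply the maximal inequality with $z=1-1/\ell$ on $O(\ell^2)$ blocks of the form $[k,(1+1/\ell)k]$. This gives $\Pr(Z_x>y)\le\ell^Ke^{-(1-2/\ell)y}$.

By independence, $\mathbb Ee^{(1-3/\ell)Z}\le\ell^K$. The two tail bounds on $Z$ follow. So does $\mathbb E[e^Z;Z\le2\ell]\le\ell^K$, which gives the last claim.

Finally, $\exp((1-e^{-z})\sum_{i<t}\mu_x^{\pi_i}-zk_x)$ is a supermartingale in $t$. It exceeds $T^2$ with probability at most $T^{-2}$. Taking $z=1$ and $z=\eta$ gives (10). $\square$

## Appendix B: Proofs of the Bayesian regret analysis

### Appendix B.1: Proof of Lemma 1

Work on $\mathcal E$ and fix an episode $t$. Tildes refer to the optimistic model, including its extra rewards.

*Linearization.* Both $h(q_x,p_x)^2$ and $h(q_x,\tilde p_x)^2$ are at most $K\ell/n_x$. Define $U^\pi=\sum_x\tilde\mu_x^\pi/n_x$. Since $n_x\ge\ell$, Lemma 7(a), applied in both directions, shows that replacing $\tilde\mu$ by $\hat\mu$ or $\mu$ changes $U^\pi$ by at most a factor $K$.

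Let $\delta_x$ be $(p_x-q_x)\cdot\hat V^*$, clipped to absolute value $\hat\sigma_x\sqrt{2Z_x/n_x}$. Clipping changes it by at most $K\ell/n_x$. This is immediate if $k_x<\ell$. Otherwise it follows from Lemma 6(c), applied to $\pm\hat V^*$, and from $\sqrt{Z_x/k_x}-\sqrt{Z_x/n_x}\le K\ell/n_x$. Lemma 6(c) also gives $|(\tilde p_x-q_x)\cdot\hat V^*-b_x|\le K\ell/n_x$.

By Lemma 7(b) with base model $\hat P$, every policy satisfies

$$J^\pi=\hat J^\pi+\sum_x\hat\mu_x^\pi\delta_x+r^\pi,\qquad
\tilde J^\pi=\hat J^\pi+\sum_x\hat\mu_x^\pi b_x+\lambda U^\pi+\tilde r^\pi, \tag{11}$$

where, with $\epsilon=K\eta^2$,

$$|r^\pi|,\ |\tilde r^\pi|\le K\Big(\sqrt{\hat\Delta^\pi\ell U^\pi}+\ell U^\pi\Big)\le\epsilon(\hat\Delta^\pi+\lambda U^\pi).$$

*Comparison with another policy.* Let $\pi=\pi_t$, suppose it has been played $N\ge1$ times before, and put $M=\min\{N,\tau_t\}$. By (10), $U^\pi\le K/N$. For any policy $\pi'$, define

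$$A^{\pi'}=\Big(\sqrt{\hat\mu_x^{\pi'}}\,\hat\sigma_x\Big)_x,\qquad\Omega_{\pi'}=\sqrt{\ell/M}\,\|A^\pi-A^{\pi'}\|_2+\lambda/M .$$

Let $y_x=\hat\mu_x^{\pi'}-\hat\mu_x^\pi$ and $I=\{x:y_x>0,\ n_x\le\tau_t\}$. Put

$$B=\Big(\sum_{x\in I}y_x^2w_x^2\Big)^{1/2},\qquad\theta=\Big(\frac Z{Z+\eta\ell/2}\Big)^{1/2}.$$

On $I$ we have $L_x\ge Z+\eta\ell/2$ and $|\delta_x|\le w_x\sqrt{Z_x/L_x}$. Outside $I$ we have $\max\{\hat\mu_x^\pi,\hat\mu_x^{\pi'}\}/n_x\le K/M$, and hence

$$|y_x|\hat\sigma_x/\sqrt{n_x}\le K|A^\pi_x-A^{\pi'}_x|/\sqrt M .$$

Using $L_x\le2\ell$, $Z\le3\theta^2\ell$ and the Cauchy–Schwarz inequality, we obtain

$$\sum_{x\in I}y_x|\delta_x|\le\theta B,\qquad\sum_{x\notin I}|y_x\delta_x|\le K\theta\,\Omega_{\pi'},\qquad\sum_{x\notin I}|y_x|b_x\le K\Omega_{\pi'}.$$

Since $\tilde J^\pi\ge\tilde J^{\pi'}$, the second expansion in (11) gives

$$(1-\epsilon)(\hat\Delta^\pi+\lambda U^{\pi'})+\sum_{x\in I}y_xb_x\le(1+\epsilon)\hat\Delta^{\pi'}+K\Omega_{\pi'}.$$

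By Proposition 1, $B$ is also bounded by the right-hand side. We conclude that

$$\hat\Delta^\pi+\lambda U^{\pi'}\le2\hat\Delta^{\pi'}+K\Omega_{\pi'}, \tag{12}$$

and, using the first expansion in (11), that

$$\big|(J^{\pi'}-J^\pi)-(\hat J^{\pi'}-\hat J^\pi)\big|\le(\theta+4\epsilon)(\hat\Delta^{\pi'}+K\Omega_{\pi'}). \tag{13}$$

*The regret of one episode.* Let $\hat\pi$ be optimal in $\hat P$, let $\pi^*$ be optimal in $P$, and put $\Omega=\Omega_{\hat\pi}+\Omega_{\pi^*}$. With $\pi'=\hat\pi$, (12) and (13) bound $\hat\Delta^\pi$, $\lambda U^{\hat\pi}$ and $|J^{\hat\pi}-J^\pi|$ by $K\Omega$.

Since $Z\le2\ell$, we have $\theta+4\epsilon\le1-\eta/20$. With $\pi'=\pi^*$, (13) and (12) therefore give

$$\Delta^\pi+\frac\eta{20}\hat\Delta^{\pi^*}\le K\Omega,\qquad\lambda U^{\pi^*}\le K\Omega/\eta .$$

It follows that $\Delta^{\hat\pi}\le K\Omega$ as well.

By Lemma 7(c), each of $A^\pi$, $A^{\hat\pi}$ and $A^{\pi^*}$ is within squared distance $K\Omega/\eta$ of the corresponding vector in $P$. Those vectors are within squared distance $K\Gamma\Omega$ of one another, because $(\sqrt\mu-\sqrt{\mu'})^2\le|\mu-\mu'|$. Thus

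$$\Omega\le K\sqrt{(\ell/M)(\Gamma+1/\eta)\,\Omega}+2\lambda/M .$$

Solve for $\Omega$, using $\ell/\eta\le\lambda$. The vectors $A^{\pi'}$ are also bounded, so we get two estimates:

$$\Delta^\pi\le K\frac{\Gamma\ell+\lambda}M,\qquad\Delta^\pi\le K\Big(\sqrt{\frac\ell M}+\frac\lambda M\Big). \tag{14}$$

*Summation.* There are finitely many policies, and the first play of each costs at most $H$. Whenever $M=N$, (14) gives $N\Delta^\pi\le K(\Gamma\ell+\lambda)$, which bounds the cost of all earlier plays of $\pi$. Therefore, on $\mathcal E$,

$$\sum_t\Delta^{\pi_t}\le K(\Gamma\ell+\lambda)\Big(1+\sum_t1/\tau_t\Big). \tag{15}$$

Summing the second estimate in (14) gives the same bound with $\sqrt{T\ell}$ in place of $\Gamma\ell+\lambda$. Lemma 8 completes the proof. $\square$

### Appendix B.2: Proofs of Proposition 2 and Lemma 2

Let $p\sim\mathrm{Dir}(\alpha)$, let $V$ be nonconstant, and put $Y=p\cdot V$. We use the Stein identity

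$$\mathbb E[\sigma_p(V)^2\varphi'(Y)]=\bar\alpha\,\mathbb E[(Y-\mathbb EY)\varphi(Y)]$$

for smooth $\varphi$. To verify it, write $p_j=G_j/\sum_iG_i$ with independent gamma variables. Apply $\mathbb E[(G_j-\alpha_j)F]=\mathbb E[G_j\partial_jF]$ to $F=(V_j-Y)\varphi(Y)$, and sum over $j$.

The identity shows that the measure $\mathbb E[\sigma_p(V)^2;Y\in dy]$ has density

$$\omega(y)=\bar\alpha\,\mathbb E[(Y-\mathbb EY)\mathbf 1\{Y>y\}].$$

This density is continuous, supported on $[\min V,\max V]$, and bounded by $\bar\alpha(\max V-\min V)$.

Now fix $x$ and condition on all other rows. This fixes $V^*$ on $S_x$. We may assume it is nonconstant there, since otherwise all terms for $x$ vanish. Put $Y=p_x\cdot V^*$ and

$$\Phi(z)=\max_\pi\,[J^\pi+\mu_x^\pi(z-Y)].$$

This is the optimal value when the action value of $x$ is fixed at $R(x)+z$, so it does not depend on $p_x$. It is convex, nondecreasing and piecewise linear, with at most $K$ kinks.

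*Proposition 2.* Let $u$ be the right endpoint of the interval on which $\Phi$ is constant, or $-\infty$ if there is none. Then $g_x=(u-Y)^+$. The conditional expectation of the term for $x$ in $\mathcal L_T$ is

$$\int_{T^{-1/2}}^1\frac{2\log(Tg^2)}g\,\omega(u-g)\,dg=\Big(\frac{\omega(u)}2+o(1)\Big)\ell^2 .$$

It is at most $K\ell^2$. Also $\{Y>u\}=\{g_x=0\}$ almost surely. Dominated convergence proves the proposition. $\square$

*Lemma 2.* Let $z>0$ be at most the distance from $Y$ to the nearest kink. Evaluating $\Phi$ at $Y\pm z$ gives $z|\mu_x^\pi-\Phi'(Y)|\le\Delta^\pi$. Hence

$$\Gamma\le\sum_x\ \sum_{u\text{ a kink for }x}\frac{\sigma_x^2}{|p_x\cdot V^*-u|}. \tag{16}$$

Consider one term. At the cost of a factor $H$, rescale $V^*$ on $S_x$ to have maximum $V_i=1$ and minimum $V_j=0$. Then $\sigma_x^2\ge p_{xi}p_{xj}$, so $\Pr(\sigma_x^2<T^{-b})\le1/T$ for a large enough constant $b$. The term truncated at $T$ has conditional expectation at most

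$$1+\int\omega(y)\min\{T^{b+1},|y-u|^{-1}\}\,dy\le K\ell .$$

Thus $\mathbb E\min\{T,\Gamma\}\le K\ell$ for every Dirichlet product.

Multiplying the prior density by $p_{ys}^{-\alpha_{ys}/2}$ gives a multiple of another Dirichlet product. The models with some entry below $r$ therefore contribute at most $Kr^c\ell$. Choose $r$ to make this at most $\zeta\ell/2$.

On the remaining compact set, the prior density is bounded. Integrate a truncated term of (16) along a line that moves mass from $p_{xj}$ to $p_{xi}$. The result is at most $K\ell$. So a subset contributes at most a constant times $\ell$ times the total measure of its projections along these finitely many directions. The part of $\mathcal S$ in the compact set has compact null projections. A small enough open neighborhood of it therefore contributes at most $\zeta\ell/2$. Removing this neighborhood gives $\mathcal K$. $\square$

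### Appendix B.3: Proof of Lemma 3

Take any sequence of critical models with $T\to\infty$, $P\to P_0$ and $f=f(P)>0$. By (5), it suffices to show that $\mathcal R_T(P)\le(2v\log(Tf^2)+o(\ell))/f$.

By Lemma 8, (15) and $\Gamma\le K/f$, the complement of $\mathcal E\cap\{Z\le\eta^2\ell\}$ contributes $o(\ell/f)$. On this event, $\theta=o(1)$ and $\tau_t\ge t$, so $M=N$. By (14), policies outside $\Pi_0$ are played $O(\lambda)$ times.

Fix $\gamma>0$. Let $t$ be the last episode in which a suboptimal $\pi\in\Pi_0$ is played after $N\ge\gamma\ell/f^2$ earlier plays. Put $W=\sum_{i<t}\Delta^{\pi_i}$, or $W=0$ if there is no such episode. Then

$$\sum_{i\le T}\Delta^{\pi_i}\le W+K\gamma\ell/f+K\lambda .$$

It remains to bound $W$. In the following steps, the implied constants may depend on $\gamma$.

*The empirical model is accurate.* At episode $t$ we have $\Omega_{\pi'}=O(f)$ for every $\pi'$, and $\lambda U^\pi=o(f)$. By (12), $\lambda U^{\pi'}=O(1)$ for every $\pi'$. Each pair is visited with probability at least $c$ by some policy, so $n_x\ge c\lambda$ for all $x$. Hence $\hat P\to P_0$.

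With $\pi'=\hat\pi$, (12) gives $\hat\Delta^\pi=O(f)$. With $\pi'=\pi^*$, (13) gives

$$|\Delta^\pi+\hat\Delta^{\pi^*}-\hat\Delta^\pi|=o(\hat\Delta^{\pi^*}+f).$$

It follows that $\hat\Delta^{\pi^*}=O(f)$, and then that $\hat J^{\pi^*}-\hat J^\pi=\Delta^\pi+o(f)$. By (2), $f(\hat P)=(1+o(1))f$. In particular, $\pi^*$ is optimal in $\hat P$, and (4) applies to $\hat P$. The inequality $\tilde J^\pi\ge\tilde J^{\pi^*}$ and (11) now give

$$(1-o(1))\,c_\pi f\le\sum_x(\hat\mu_x^\pi-\hat\mu_x^{\pi^*})^+\,b_x .$$

*Only $X_0$ contributes.* A pair visited by $\pi$ has $n_x\ge cN$, so $b_x=O(\hat\sigma_xf)$. By (3), the pairs with $m_x\le0$ contribute $o(f)$. This includes those with $\sigma_x(P_0)=0$.

If $m_x>0$ and $x\notin X_0$, then every policy in $\Pi_0$ visits $x$ with probability at least $c$. Hence $n_x\ge ct$ and $L_x\le K+\eta\ell$. Since $t\ge\gamma\ell/f^2$, we again have $b_x=o(f)$.

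*The contribution of $X_0$.* We have $W\ge c\gamma\ell/f$, which dominates $\lambda$ and $\ell/\eta$. For $x\in X_0$, (4) and (10) give

$$n_x\ge(1-o(1))\,m_xW/f,\qquad n_x\hat g_x\ge(1-o(1))\,W .$$

In particular $n_x\ge f^{-2}$, so $L_x\le L^*:=\log(Tf^2)+\eta\ell$. Consequently

$$b_x\le\frac{2L_x\hat\sigma_x^2}{n_x\hat g_x}\le(1+o(1))\frac{2L^*\sigma_x(P_0)^2}W .$$

Summing with the weights $(1+o(1))c_\pi m_x$ gives $W\le(1+o(1))\,2vL^*/f$. If $X_0$ is empty, the argument shows that no such episode $t$ exists. Letting $\gamma\to0$ proves the lemma. $\square$

### Appendix B.4: Proof of Lemma 4

Work on the side $f>0$. By (5) we may assume $v>0$. Define a direction $\xi$ by

$$\xi_{xs}=p_{xs}\,(V^*(s)-p_x\cdot V^*)\qquad(x\in X_0),$$

evaluated at $P_0$, and let its other entries be zero. By (3), $df(\xi)=-v$.

For a small fixed $\gamma>0$, set $P'=P+(1+\gamma)f(P)\xi/v$. Then $f(P')=-(\gamma+o(1))f(P)$. The map $P\mapsto P'$ has Jacobian determinant $-\gamma$ at $P_0$. On a small neighborhood it is therefore injective and distorts the prior by a bounded factor. Constants below may depend on $\gamma$, and $f$ means $f(P)$.

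For $x\in X_0$,

$$D_{KL}(p_x\|p_x')=(1+o(1))\frac{(1+\gamma)^2f^2\sigma_x^2}{2v^2}.$$

Use (4) for $\pi\in\Pi_0$, and $\Delta^\pi\ge c$ for the other policies. On a small enough neighborhood, every policy satisfies

$$\sum_x\mu_x^\pi D_{KL}(p_x\|p_x')\le\frac{(1+\gamma)^3f}{2v}\Delta^\pi .$$

Conditionally on the past, the visit probabilities of any algorithm in one episode are a convex combination of those of deterministic policies. By the chain rule, the divergence $D$ between the laws of the history under $P$ and $P'$ is at most $(1+\gamma)^3f\,\mathcal R_T(P)/(2v)$.

Fix $x\in X_0$ and let $k_x$ be its final visit count. By (2)–(4), there is $c_0>0$ such that every policy satisfies

$$\mu_x^\pi(P)\le K\Delta^\pi(P)/f,\qquad c_0-\mu_x^\pi(P')\le K\Delta^\pi(P')/f .$$

Let $F=\{k_x\ge c_0T/4\}$. Markov's inequality gives $\Pr_P(F)\le K\mathcal R_T(P)/(Tf)$.

Under $P'$, apply Markov's inequality to the sum of the conditional regrets. The conditional probabilities of visiting $x$ then sum to less than $c_0T/2$ with probability at most $K\mathcal R_T(P')/(Tf)$. Chebyshev's inequality for the associated martingale gives $\Pr_{P'}(F^c)\le K\mathcal R_T(P')/(Tf)+K/T$.

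The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $\Pr_P(F)+\Pr_{P'}(F^c)\ge e^{-D}/2$. Let $\mathcal X_T$ be the part of the neighborhood where $\mathcal R_T(P)+\mathcal R_T(P')>\ell^4/f$. Then $\mathbb E[\ell/f;\mathcal X_T]\le K\ell^{-3}\mathcal B_T\le K$. Outside $\mathcal X_T$ we have $e^{-D}\le K\ell^4/(Tf^2)$, so

$$\mathcal R_T(P)\ge\frac{2v}{(1+\gamma)^3f}\big(\log(Tf^2)-5\log\ell\big).$$

Choose $\gamma$ small and compare with (5). $\square$

## Appendix C: Proof of Lemma 5

After $k$ trials of the corridor, let $\hat p$ be the vector of empirical coin frequencies and put $\hat\Delta=u-\sum_i\hat p_i$. Suppose that $\hat p$ stays away from the boundary of the cube and that the level is $O(\ell)$. By Lemma 6(c), the optimistic value of the corridor is

$$u-\hat\Delta+\sum_iw_i\,\phi(w_i/\hat\Delta^+)+O(\ell^2/k).$$

By monotonicity of $\phi$, the sum is at least $\|w\|_\phi$ if $\hat\Delta\le\|w\|_\phi$, and at most $\|w\|_\phi$ otherwise.

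Fix $a'>a$ and $0<\gamma<1/4$. Put $t_0=\lceil T/2\rceil$ and $r_k=\sqrt{2\log(T/k)/(a'k)}$.

*The level cannot be small.* We claim that for large $T$,

$$L_T(k,t_0)\ge\log(T/k)/a'\qquad\text{for all }k\in[T^\gamma,T^{1-\gamma}]. \tag{17}$$

By homogeneity, there are an interior point $p^0$ and a number $z$ with $\|\sigma(p^0)\|_\phi<z<\sqrt{a'}\,\|\sigma(p^0)\|_2$. Use the corridor with $u=\sum_ip_i^0$, and suppose that (17) fails at $k$. Consider the models $p$ in a small ball around $p^0$ with $k^{-1/2}\le\sum_ip_i-u\le2k^{-1/2}$. They have prior mass at least $ck^{-1/2}$.

Suppose the first $k$ trials give $\hat\Delta\ge zr_k$ and $\|\hat p-p\|\le k^{-1/4}$. While the count equals $k$ and $t\le t_0$, the optimistic value is at most $u-cr_k+O(\ell^2/k)<u$. The corridor is then tried at most $k$ times by episode $t_0$, at a regret of at least $cTk^{-1/2}$.

To bound the probability of this event we use the moderate deviation estimate (Petrov 1975). For sums of $k$ uniformly bounded i.i.d. variables with variance bounded below, a deviation of $y$ standard deviations in a given direction has probability $e^{-(1+o(1))y^2/2}$ when $y\to\infty$ and $y=o(\sqrt k)$. Hence

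$$\Pr(\hat\Delta\ge zr_k)=(k/T)^{(1+o(1))z^2/(a'\|\sigma\|_2^2)}\ge(k/T)^{1-c}.$$

By Hoeffding's inequality, $\Pr(\|\hat p-p\|>k^{-1/4})$ is smaller than every power of $1/T$. Thus $\mathcal B_T\ge c(T/k)^c\ge cT^{\gamma c}$. By assumption this can happen for only finitely many $T$, which proves (17).

*The cost of this level.* Now take any corridor. Restrict $p$ to a compact subset of the open cube, with $\Delta=u-\sum_ip_i\in[T^{-1/2+\gamma},T^{-\gamma}]$.

Call $p$ exceptional if, with probability at least $\gamma$, the corridor is tried fewer than $T^\gamma$ times by episode $t_0$. Let $p'$ be obtained by adding $2\Delta$ to $p_1$. This map preserves volume and reverses the sign of the gap. The laws of the first $\lceil T^\gamma\rceil$ trials under $p$ and $p'$ have divergence $O(T^\gamma\Delta^2)=o(1)$. An exceptional $p$ therefore has $\mathcal R_T(p')\ge cT\Delta$, and so $1/\Delta\le KT^{-2\gamma}\mathcal R_T(p')$. The integral of $\ell/\Delta$ over the exceptional models is thus $o(1)$.

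For the other models, put

$$k^*=(1-\gamma)\frac{2\|\sigma\|_\phi^2}{a'\Delta^2}\log(T\Delta^2)\le T^{1-\gamma}.$$

For $T^\gamma\le k\le k^*$ we have $\Delta\le(1-\gamma/3)\|\sigma\|_\phi r_k$. By the bound on $Z$ in Lemma 8 and Pinsker's inequality, $\|\hat p-p\|=o(r_k)$ simultaneously for all these $k$, with probability $1-o(1)$.

Consider an episode $t\ge t_0$ with such a count $k$. Lowering the level to the right-hand side of (17) can only lower the optimistic value. That value is therefore at least

$$u-\hat\Delta+(1-o(1))\|\sigma\|_\phi r_k\ge u+cr_k .$$

The other action has been used at least $T/3$ times, so its optimistic value is $u+O(\ell^2/T)$. The rule therefore enters the corridor.

It follows that the count reaches $k^*$ with probability at least $1-\gamma-o(1)$, and $\mathcal R_T(p)\ge(1-2\gamma)k^*\Delta$. Finally,

$$\int_{T^{-1/2+\gamma}}^{T^{-\gamma}}\frac{2\log(T\Delta^2)}\Delta\,d\Delta=\Big(\frac12-2\gamma\Big)\ell^2 .$$

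Integrate over $(\Delta,p_2,\dots,p_d)$, let the compact set exhaust the open cube, and let $\gamma\to0$. $\square$
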